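# SBeacon: One Differentially Private Release for All Priors and All Budgets on a Fixed Query Set

Claude

*Autonomous unpublished manuscript*

***Abstract*—Beacons tell researchers whether a biomedical database contains enough patients with a given feature. The double sparse vector technique (SVT²) of Hagestedt et al. protects these answers by comparing them to a prior. Its guarantee covers one prior, which the data holder must know, and one budget $c$ of unexpected answers, after which the Beacon stops. We remove both restrictions when the $k$ possible queries are fixed in advance, as they are in a Beacon.**

**We construct a polynomial-time, $\epsilon$-differentially private release that takes neither a prior nor a budget as input. For queries of sensitivity 1 and any constant failure probability, it has margin $\gamma=(2+o(1))\,c\ln k/\epsilon$ as $k\to\infty$, for all $c$ and all priors at once. That is, if at most $c$ queries are mispredicted or closer than $\gamma$ to the threshold, the holder of the prior recovers every answer whose count is at least $\gamma$ from the threshold. SVT², calibrated by its privacy theorem, needs twice this margin for a single prior and a single budget. For $\epsilon\le1$, $c\to\infty$ and $c=k^{o(1)}$, we prove that the constant 2 is optimal among releases that serve all priors, even if $c$ is known.**

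## I. Introduction

Biomedical studies depend on finding relevant data held by other institutions. A Beacon supports this search with "Yes" and "No" answers about its patients. Even these answers can reveal who is in the database.

For DNA methylation data, Hagestedt et al. [1] proposed MBeacon. Its core, SVT², tests whether each answer matches the one predicted by a prior, and halts after reporting $c$ mismatches. Their main theorem states that SVT² is $2(\epsilon_1+\epsilon_2)$-differentially private.

This guarantee is tied to the prior and to the budget. A researcher who later obtains a better prior must hand it to the institution, which must spend more privacy to use it. Comparing two institutions requires a curator who sees both databases. The budget must also be guessed: a small one takes the Beacon offline, and a large one makes all answers noisier.

### A. Contributions

We present SBeacon (syndrome Beacon), in which an institution publishes one string and researchers decode it with their own priors. We measure accuracy by the *margin*, the distance from the threshold beyond which answers are correct. All results concern pure differential privacy and a fixed set of $k$ queries.

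**Defense Mechanism.** One $\epsilon$-differentially private release attains margin $(2+o(1))c\ln k/\epsilon$ for all budgets and all priors simultaneously, at any constant failure probability (Theorems 2 and 3). As usual for sparse vector techniques, queries within the margin count towards $c$. For every $k$ and every failure probability $\xi$, the margin is $O((c\ln(2k)+\ln(1/\xi))/\epsilon)$.

For one known budget, such a release follows by combining existing tools [9], [12]. Composing those releases for $c=1,2,4,\dots$ loses a factor of order $\log k$ at some budget. Our main result is that serving all budgets costs nothing in the leading term.

**Matching Attack.** Any release that serves all priors needs margin $(2-o(1))c\ln k/\epsilon$ when $\epsilon\le1$, $c\to\infty$ and $c=k^{o(1)}$ (Theorem 1). The standard packing argument gives only half of this bound.

TABLE I. MARGINS AT A SMALL CONSTANT FAILURE PROBABILITY.

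| Method | Priors | Budgets | $\epsilon\times$ margin |
|---|---|---|---|
| SVT², calibrated as in [1] | one | one | more than $4c\ln(k/3)$ |
| Sparse vector with centered exponential noise [5] | one | one | $(1+o(1))c\ln k$ |
| Noisy release of all counts [8] | all | all | $O(k)$ |
| Private syndrome, from [9], [12] | all | one | $(2+o(1))c\ln k$ |
| **SBeacon** | **all** | **all** | $(2+o(1))c\ln k$ |
| **Lower bound**, in the range above | all | one | $(2-o(1))c\ln k$ |

If a single prior is known beforehand, the best sparse vector variant remains better by a factor of 2. Theorem 1 shows that, in its range, this factor is the exact price of not knowing the prior. The first two methods also accept new queries online, which is impossible at a comparable margin without the prior (Proposition 2).

### B. Organization

Section II recalls SVT² and syndromes, and Section III defines the task. Section IV proves the lower bounds. Section V gives the mechanism and its privacy proof, and Section VI its utility. Sections VII and VIII discuss related work and conclude. The appendix contains the deferred proofs.

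## II. Background

### A. SVT²

Query $i\in\{1,\dots,k\}$ has a count $\alpha_i$, and its true answer is "Yes" if $\alpha_i\ge T$. In MBeacon, there is one query per methylation position and bin.

Like the privacy proof in [1], we assume only a sensitivity bound $\Delta$. We set $\Delta=1$; in general, all margins scale by $\Delta$. A database is thus a vector $\alpha\in\mathbb R^k$, and $\alpha,\alpha'$ are neighbors if $\|\alpha-\alpha'\|_\infty\le1$. A mechanism is $\epsilon$-differentially private if the probability of any output event changes by at most a factor $e^\epsilon$ between neighbors.

SVT² also receives predicted counts $\beta_i$. It draws $z_1,z_2\sim\mathrm{Lap}(1/\epsilon_1)$ once and $y_i,y_i'\sim\mathrm{Lap}(2c/\epsilon_2)$ for each query. It reverses the predicted answer exactly when

$$\max(\alpha_i,\beta_i)+y_i\ge T+z_1\quad\text{and}\quad\min(\alpha_i,\beta_i)+y'_i<T+z_2 .$$

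### B. Syndromes

Let $\ell=\lceil\log_2(k+1)\rceil$, so that $2^\ell\le2k$. Fix distinct nonzero $f_1,\dots,f_k\in\mathbb F_{2^\ell}$. For $w\in\{0,1\}^k$, the BCH syndrome is

$$\mathrm{Syn}_c(w)=\Big(\sum_i w_if_i^{2b-1}\Big)_{b=1,\dots,c}.$$

This map is linear over $\mathbb F_2$, has $c\ell$ output bits, and is a prefix of $\mathrm{Syn}_{c+1}$. We use the following result [12, Section 6.3]: *a vector of Hamming weight at most $c$ is determined by its image under $\mathrm{Syn}_c$, and can be recovered from it in polynomial time.* Consequently, $w$ can be recovered from $\mathrm{Syn}_c(w)$ and any vector within Hamming distance $c$ of $w$.

## III. SBeacon Design

The institution publishes a random string $\omega$. A researcher holds a *prior* $p\in\{0,1\}^k$ of predicted answers, for example $p_i=\mathbf 1[\beta_i\ge T]$. She runs a deterministic decoder $\mathrm{Dec}(\omega,p)$. Write

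$$x_i=\mathbf 1[\alpha_i\ge T],\qquad u_i=|\alpha_i-T|,\qquad B_\gamma=\{i:u_i<\gamma\}.$$

We call the queries in $B_\gamma$ *borderline*. A vector is *$\gamma$-correct* if it equals $x$ outside $B_\gamma$. A prior is *$(c,\gamma)$-close* if

$$\big|B_\gamma\cup\{i:p_i\ne x_i\}\big|\le c .$$

This is the usual sparse vector promise [3], applied to all $k$ queries: all but $c$ of them lie clearly on the predicted side.

**Definition 1.** A release with its decoder is *$(c,\gamma,\xi)$-accurate* if, for every database, with probability at least $1-\xi$, the output $\mathrm{Dec}(\omega,p)$ is $\gamma$-correct for all $(c,\gamma)$-close priors $p$.

## IV. Attacks and Limits

### A. The Margin of SVT²

We first quantify the baseline.

**Proposition 1.** *Let $\epsilon=2(\epsilon_1+\epsilon_2)$ and $0<\gamma\le(4c/\epsilon)\ln(k/3)$. On some input with a $(0,\gamma)$-close prior, SVT² gives a wrong answer with probability greater than $1/8$.*

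*Proof.* Take $\alpha_i=\beta_i=T-\gamma$ for all $i$. With probability $1/4$, we have $z_1\le0\le z_2$. Given such $z_1,z_2$, the queries meet the reversal condition independently, each with probability at least $\frac14e^{-\gamma\epsilon_2/(2c)}\ge 3/(4k)$. An error thus occurs with probability at least $\frac14(1-e^{-3/4})>\frac18$. ∎

### B. Attacking Releases That Serve All Priors

The adversary sees $\omega$ and may run the decoder on every prior. Our attack uses this ability to locate the borderline queries. From a suitable starting database, any choice of borderline queries is only $\gamma/2$ away, which produces the factor 2.

**Theorem 1.** *Let $1\le c\le k$, $\gamma>0$ and $\xi<1$. Every $\epsilon$-differentially private, $(c,\gamma,\xi)$-accurate release satisfies*

$$\epsilon\lceil\gamma/2\rceil\ \ge\ \ln\binom{k}{c-1}-(c-1)\ln2+\ln(1-\xi).$$

*In particular, if $\xi$ is fixed, $\epsilon\le1$, $c\to\infty$ and $c=k^{o(1)}$, then $\gamma\ge(2-o(1))c\ln k/\epsilon$.*

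A *subcube* of $\{0,1\}^k$ fixes some coordinates and leaves the others free. Its dimension is the number of free coordinates. We say that $\omega$ *captures* a subcube $K$ if $\mathrm{Dec}(\omega,p)\in K$ for every $p$ within Hamming distance 1 of $K$.

**Lemma 1.** *Fix $\omega$. Every captured subcube contains a point that lies in no other captured subcube of the same dimension.*

*Proof.* Suppose $K$ has no such point. Then $K$ is covered by its nonempty intersections with the other captured subcubes of its dimension. Each intersection is a proper subcube of $K$. It is also captured, since a point within distance 1 of an intersection is within distance 1 of both subcubes.

Take a minimal subcover, a member $Q$ of it, and a point $p\in Q$ that lies in no other member. Some coordinate $i$ is fixed in $Q$ and free in $K$. Flipping $p_i$ gives a point of $K\setminus Q$, which lies in another member $Q'$. As $p\notin Q'$, the subcube $Q'$ fixes coordinate $i$ to $1-p_i$. Hence $Q\cap Q'=\emptyset$. But $p$ is within distance 1 of both, so $\mathrm{Dec}(\omega,p)\in Q\cap Q'$, a contradiction. ∎

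*Proof of Theorem 1.* Let $K$ range over the subcubes of dimension $n=c-1$. Define $\alpha^K$ to be $T$ on the free coordinates of $K$, $T+\gamma$ where $K$ fixes a 1, and $T-\gamma$ where it fixes a 0. For this database, the $\gamma$-correct vectors are the points of $K$. Moreover, every prior within distance 1 of $K$ is $(c,\gamma)$-close. So the release on $\alpha^K$ captures $K$ with probability at least $1-\xi$.

For $x\in K$, let $E_{K,x}$ be the event that $\omega$ captures $K$ and that $x$ is the lexicographically first point provided by Lemma 1. For a fixed $x$, these events are disjoint as $K$ varies.

Define $\alpha^x_i=T+(2x_i-1)\gamma/2$. If $x\in K$, then $\|\alpha^x-\alpha^K\|_\infty=\gamma/2$. Applying privacy along a path of $\lceil\gamma/2\rceil$ neighbor steps gives

$$
\begin{aligned}
(1-\xi)\binom kn2^{k-n}&\le\sum_K\sum_{x\in K}\Pr_{\alpha^K}[E_{K,x}]\\
&\le e^{\epsilon\lceil\gamma/2\rceil}\sum_x\sum_{K\ni x}\Pr_{\alpha^x}[E_{K,x}]\ \le\ e^{\epsilon\lceil\gamma/2\rceil}\,2^k .
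\end{aligned}
$$

Taking logarithms proves the inequality. The asymptotic form follows from $\binom kn\ge(k/n)^n$. ∎

### C. Why the Query Set Must Be Fixed

**Proposition 2.** *Let $\gamma>0$, and let $(\omega_1,\dots,\omega_k)$ be an $\epsilon$-differentially private release. Suppose that, on every database, the following holds with probability at least $1-\xi$. For each $i$, the prefix $(\omega_1,\dots,\omega_i)$ decodes $\gamma$-correctly on the first $i$ queries under every prior that is $(1,\gamma)$-close on those queries. Then $\epsilon\lceil\gamma\rceil\ge k\ln2+\ln(1-\xi)$.*

*Proof.* For $x\in\{0,1\}^k$, take $\alpha_i=T+(2x_i-1)\gamma$. An adversary who knows $x_1,\dots,x_{i-1}$ learns $x_i$ by decoding with the prior $(x_1,\dots,x_{i-1},0)$. She therefore outputs $x$ with probability at least $1-\xi$. By privacy, on the database $(T,\dots,T)$ she outputs each $x$ with probability at least $(1-\xi)e^{-\epsilon\lceil\gamma\rceil}$. These $2^k$ probabilities sum to at most 1. ∎

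## V. Defense

### A. Intuition

A syndrome lets every sufficiently good prior repair itself, and its length is proportional to the budget. Since syndromes are nested, we can try to publish one long syndrome and let each researcher read the prefix she needs.

Two difficulties arise. First, a long prefix can be released accurately only if most counts are far from the threshold. We therefore test privately which lengths the database supports. Second, the many plausible values of a long prefix must not spoil the accuracy of a short one. We handle this with a score that has one large term shared by all lengths, and small extra terms for only a few of them.

### B. Background: One Budget

For $w\in\{0,1\}^k$, let

$$D(w)=\max_i\big((1-2w_i)(\alpha_i-T)\big)_+=\max\{u_i:w_i\ne x_i\}.$$

Here $(a)_+=\max(a,0)$, and an empty maximum is 0. The first expression shows that $D(w)$ has sensitivity 1. So does $d(\sigma)=\min\{D(w):\mathrm{Syn}_c(w)=\sigma\}$.

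Sampling a syndrome with probability proportional to $e^{-\epsilon d(\sigma)/2}$ is therefore $\epsilon$-differentially private [13]. The true syndrome has weight 1, so $\Pr[d(\sigma)\ge\gamma]\le(2k)^ce^{-\epsilon\gamma/2}$. If $d(\sigma)<\gamma$, then $\sigma$ is the syndrome of a $\gamma$-correct vector, which is within distance $c$ of every $(c,\gamma)$-close prior. This release is thus $(c,\gamma,\xi)$-accurate for

$$\gamma=\frac2\epsilon\Big(c\ln(2k)+\ln\frac1\xi\Big).\tag{1}$$

This construction applies the idea of McGregor et al. [9] and Mir et al. [10] to the sketch of [12], and we do not claim it as new.

### C. All Budgets

**Parameters.** Fix $\epsilon>0$, $\xi\in(0,1)$ and $\eta\in(0,1/4]$. Set

$$L=\max\{\ln(2k),\,4/\eta^4\},\quad \Lambda=\ln\frac3\xi,\quad A=2+9\eta+\frac6{\eta\ln L},\quad\theta=\frac\epsilon A .$$

The *levels* $j=1,\dots,N$ have budgets

$$c_1=\lceil\Lambda/(\eta^3L)\rceil,\qquad c_{j+1}=\lceil(1+\eta)c_j\rceil,$$

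where $N$ is the first index with $c_N\ge k$. Further, set

$$\lambda_j=j+\Lambda,\qquad\rho_j=\frac{\eta Lc_j}\theta,\qquad r_j=\frac{(1+2\eta)Lc_j}\theta .$$

**Matrix.** We stack $c_N$ blocks of binary rows of length $k$. Block $b$ consists of the $\ell$ rows that compute the $b$th entry of the BCH syndrome, followed by $g=\lceil\eta L/2\rceil$ independent uniformly random rows. The first $c_j$ blocks form the matrix $H_j$, which has $m_j=c_j(\ell+g)$ rows. Writing $\sigma^{(j)}$ for the first $m_j$ bits of $\sigma$, define

$$d_j(\sigma)=\min\{D(w):H_jw=\sigma^{(j)}\}.$$

**Score.** Let $J$ be a nonempty set of levels. A level $j\in J$ is *isolated* if it is the smallest in $J$, or if its predecessor $i$ in $J$ satisfies $c_j>\sqrt L\,c_i$. Put $\theta_j=(c_j+\lambda_j)/\rho_j$ for isolated levels and $\theta_j=0$ for the others. The score is

$$s(\sigma)=\theta\max_{j\in J}\big(d_j(\sigma)-\rho_j\big)_+ +\sum_{j\in J}\theta_jd_j(\sigma).\tag{2}$$

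**Algorithm 1: Release.** *Input:* counts $\alpha$, threshold $T$, and $\epsilon,\xi,\eta$.

1. Draw the random rows.
2. For each level $j$, let $a_j$ be the $(c_j+1)$th smallest of $u_1,\dots,u_k$, or $+\infty$ if $c_j\ge k$. Put $j$ into $J$ if $a_j+\mathrm{Lap}(\rho_j/\lambda_j)\ge r_j+\rho_j$, using independent noise. Level $N$ always enters $J$.
3. Sample $\sigma$ from the image of $H_N$ with probability proportional to $e^{-s(\sigma)}$.
4. Publish $\omega=(J,H_N,\sigma)$.

**Algorithm 2: Decoding.** *Input:* $\omega$, a prior $p$, and optionally a budget $c\in\{1,\dots,k\}$.

1. For $j\in J$, let $\hat w_j$ be the vector within distance $c_j$ of $p$ whose BCH syndrome equals the BCH bits of $\sigma^{(j)}$, if there is one.
2. If $c$ is given, return $\hat w_{j(c)}$, where $j(c)=\min\{j:c_j\ge c\}$.
3. Otherwise, return $\hat w_j$ for the smallest $j\in J$ with $H_j\hat w_j=\sigma^{(j)}$.

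If the required vector does not exist, Algorithm 2 reports failure.

The analysis uses four inequalities between the parameters, which we verify in Appendix A.

**Lemma 2.** *The parameters satisfy*

$$\textstyle\sum_j\lambda_j/\rho_j\le3\eta\theta,\tag{3}$$

$$\theta(r_j-\rho_j)\ge m_j\ln2+\lambda_j,\tag{4}$$

$$\theta(\rho_j-\rho_{j-1})\ge c_j+\lambda_j\quad\text{for }j\ge2,\tag{5}$$

$$2^{c_j-gc_i}\le e^{-\lambda_j}\quad\text{whenever }c_j\le\sqrt L\,c_i.\tag{6}$$

### D. Differential Privacy Proof

**Theorem 2.** *Algorithm 1 is $\epsilon$-differentially private.*

*Proof.* The matrix is independent of the data, so we fix it. Each finite $a_j$ has sensitivity 1. By the Laplace mechanism, basic composition and (3), the set $J$ is $3\eta\theta$-differentially private.

Now fix any possible $J$. The budgets of consecutive isolated levels differ by a factor greater than $\sqrt L$, and $c_N/c_1\le2k\le e^L$. Hence there are at most $1+2L/\ln L\le3L/\ln L$ isolated levels. Since $c_j/\rho_j=\theta/(\eta L)$, inequality (3) gives

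$$\sum_{j\in J}\theta_j\le\frac{3\theta}{\eta\ln L}+3\eta\theta .$$

Each $d_j(\sigma)$ has sensitivity 1, so $s(\sigma)$ has sensitivity at most $S=\theta+\sum_j\theta_j$. Between neighbors, both $e^{-s(\sigma)}$ and its normalizing sum change by at most a factor $e^S$. Step 3 is therefore $2S$-differentially private. By composition, the total privacy loss is at most

$$3\eta\theta+2\Big(\theta+\frac{3\theta}{\eta\ln L}+3\eta\theta\Big)=A\theta=\epsilon.\qquad∎$$

Decoding is post-processing. The same $\epsilon$ thus covers any number of researchers, priors and budgets.

### E. Efficient Sampling

The minimum defining $d_j$ ranges over exponentially many vectors. A change of basis makes it explicit.

**Lemma 3.** *One can compute in polynomial time a set $R\subseteq\{1,\dots,m_N\}$, a basis $(b_t)_{t\in R}$ of the image of $H_N$, and labels $v_t\ge0$ with the following properties.*

1. *The first nonzero entry of $b_t$ is in row $t$, and $b_t$ is a sum of columns $i$ with $u_i\le v_t$.*
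2. *For every $r$, at most $|B_r|$ labels are smaller than $r$.*
3. *If $\sigma=H_Nx+\sum_t\zeta_tb_t$ with $\zeta\in\{0,1\}^R$, then $d_j(\sigma)=\max\{v_t:t\le m_j,\ \zeta_t=1\}$.*

*Proof.* Process the columns in nondecreasing order of $u_i$. While the current column has the same first nonzero row as an earlier reduced column, add that column to it. If the result is nonzero with first nonzero row $t$, call it $b_t$, and let $v_t$ be the value $u_i$ of the current column. Properties 1 and 2 follow directly.

For each $u\ge0$, the columns with $u_i\le u$ span the same space as the $b_t$ with $v_t\le u$. So $d_j(\sigma)\le u$ holds exactly when $\sum_t\zeta_tb_t$ agrees with a vector of that space on the first $m_j$ rows. On these rows, the $b_t$ with $t\le m_j$ are linearly independent and the others vanish. The condition therefore says that $\zeta_t=0$ whenever $t\le m_j$ and $v_t>u$. This is Property 3. ∎

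To sample $\zeta$, scan its coordinates in order and keep two numbers. The first is the largest label selected so far. The second is the largest value of $(d_j-\rho_j)_+$ among completed levels in $J$. There are $O(k^2N)$ such states. The weight $e^{-s}$ has one factor per completed level and one final factor, each determined by the state at that point. Dynamic programming thus yields all conditional probabilities. With exact real arithmetic, both algorithms run in time polynomial in $k$, $1/\eta$ and $\Lambda$.

## VI. Researcher Utility

Define

$$\gamma(c)=\frac{A(1+4\eta)}\epsilon\Big((1+\eta)\,cL+\frac\Lambda{\eta^3}\Big).\tag{7}$$

**Theorem 3.** *For every database, the following statements hold.*

*(a) With probability at least $1-\xi$, simultaneously for all $c\in\{1,\dots,k\}$ and all $(c,\gamma(c))$-close priors, Algorithm 2 with budget $c$ returns a $\gamma(c)$-correct vector.*

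*(b) Let $p$ be fixed independently of the release, and run Algorithm 2 without a budget. With probability at least $1-\xi$, for every $c\in\{1,\dots,k\}$ such that $p$ is $(c,\gamma(c))$-close, the result is a $\gamma(c)$-correct vector.*

In part (a), the prior and the budget may be chosen after seeing the release. In part (b), nobody chooses a budget, and the researcher obtains the best margin that her prior supports. We outline the argument here and give the full proof in Appendix B.

*Proof sketch.* Step 2 of Algorithm 1 ensures that $|B_{r_j}|\le c_j$ for all $j\in J$. It then suffices to show that $d_j(\sigma)\le\rho_j$ at all these levels. Consider the largest level $j$ where this fails, and set the coordinates $\zeta_t$ with $t\le m_j$ to zero. The score drops, and we compare this drop with the number of prefixes that could have been erased.

If $d_j\ge r_j$, the shared term of (2) pays for all $2^{m_j}$ prefixes. Otherwise, there are at most $2^{c_j}$ prefixes. An isolated level pays for them with its own term. At any other level, the random rows force the same error to appear at the preceding level of $J$. That level has a smaller tolerance, so the shared term pays again. ∎

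**Setting the Parameters.** For large $k$, take $\eta=(\ln\ln k)^{-1/2}$. Then $L=\ln(2k)$ and $A\le2+15\eta$. For fixed $\xi$, uniformly in $1\le c\le k$,

$$\gamma(c)=\Big(2+O\big((\ln\ln k)^{-1/2}\big)\Big)\frac{c\ln k}\epsilon .$$

This is asymptotically half the margin in Proposition 1. It matches Theorem 1 in the range stated there.

For arbitrary $k$ and $\xi$, the choice $\eta=1/4$ gives $\gamma(c)\le(20cL+1000\Lambda)/\epsilon$ with $L=\max\{\ln(2k),1024\}$. We have not optimized these constants. At realistic sizes, the bound (1) is much smaller if one budget can be agreed on.

**Comparing Two Institutions.** SVT² can compare two private databases held by one curator. With SBeacon, the two published strings suffice.

**Corollary 1.** *Let two institutions with answer vectors $x,x'$ each run Algorithm 1 with the same parameters. With probability at least $1-2\xi$, the following holds for every $c\in\{1,\dots,k\}$. If at most $c$ queries are answered differently or are $\gamma(c)$-borderline in either database, then from $c$ and the two releases one can compute a vector that equals $x\oplus x'$ on all queries that are borderline in neither.*

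The proof is in Appendix B. A patient in one database has privacy $\epsilon$, and a patient in both has privacy $2\epsilon$.

## VII. Related Work

**Sparse Vector Techniques.** The technique is due to Dwork et al. [2], and Lyu et al. [4] refined its analysis. Liu et al. [5] studied exponential query noise. For a known prior, their method applies to the queries $(1-2p_i)(\alpha_i-T)$. All its noise values lie, with high probability, in an interval of length $(2+o(1))c\ln k/\epsilon$, and centering that interval gives the entry in Table I.

Under approximate differential privacy, Cohen and Lyu [6] charge general private computations only when they deviate from a supplied prior. In that model, the between-thresholds test [6], [7] pays only for borderline queries and needs no prior. Proposition 2 excludes such an online guarantee under pure privacy.

**Private Sketches.** The closest work is that of McGregor et al. [9], who make short deterministic protocols private, and of Mir et al. [10], who apply the exponential mechanism to sketches. A recent paper [11] combines the exponential mechanism over linear sketches with public decoding to obtain efficient algorithms. Section V-B follows this approach. Our additions are the score (2), which serves all sketch lengths at the asymptotic cost of one, and the lower bound with constant 2.

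Pagh and Stausholm [17] estimate symmetric differences from private binary sketches, in a model where one individual affects one coordinate. Haghifam et al. [18] study private protocols for deciding whether two parties should combine their data.

**Tools.** Recovery from a syndrome and a nearby vector is classical, and we use the formulation of Dodis et al. [12]. The functions $d_j$ are inverse sensitivity scores [14]. Lemma 3 uses the column reduction familiar from persistent homology [16]. Theorem 1 refines the packing method of Hardt and Talwar [15]. The covering step in Lemma 1 restates a folklore fact: an unsatisfiable set of nonempty clauses contains two that clash in exactly one variable.

## VIII. Conclusion

On a fixed query set, the privacy guarantee of SVT² can be obtained without knowing the prior or the budget, at asymptotically half the margin. For $\epsilon\le1$, $c\to\infty$ and $c=k^{o(1)}$, no release that serves all priors has a better leading constant.

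Our results are worst-case bounds, and we make no empirical claim. In the experiments of [1], with 60 patients per Beacon, the worst-case margins of both mechanisms exceed the database size. Two questions remain open: whether one release can serve all budgets with small constants at realistic sizes, and what the exact constant is when $c$ is a fixed power of $k$.

## IX. Appendix

### A. Proof of Lemma 2

We use $\eta\le1/4$ and $\eta^4L\ge4$ throughout. Since $c_j\ge j$ and $\Lambda\le\eta^3Lc_1$, we also have $\lambda_j\le c_j+\eta^3Lc_1$.

*Inequality (3).* We have $c_j\ge c_1(1+\eta)^{j-1}$. Moreover, $\sum_{j\ge1}j(1+\eta)^{1-j}\le2/\eta^2$ and $\sum_{j\ge1}(1+\eta)^{1-j}\le2/\eta$. Hence

$$\sum_j\frac{\lambda_j}{\rho_j}\le\frac\theta{\eta Lc_1}\Big(\frac2{\eta^2}+\frac{2\Lambda}\eta\Big)\le\theta\Big(\frac\eta2+2\eta\Big)\le3\eta\theta .$$

*Inequality (4).* Using $\ell\ln2\le L$ and $2\le\eta L/128$,

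$$m_j\ln2+\lambda_j\le c_j\Big(L+\frac{\eta L}2+2+\eta^3L\Big)\le(1+\eta)Lc_j=\theta(r_j-\rho_j).$$

*Inequality (5).* The left side is $\eta L(c_j-c_{j-1})\ge\eta^2Lc_j/(1+\eta)\ge\frac45\eta^2Lc_j$. The right side is at most $c_j(2+\eta^3L)\le(\frac1{32}+\frac14)\eta^2Lc_j$.

*Inequality (6).* Since $\sqrt L\le\eta^2L/2$ and $1/\ln2\le3/2$,

$$c_j+\frac{\lambda_j}{\ln2}\le\frac52c_j+\frac32\eta^3Lc_i\le\eta Lc_i\Big(\frac54\eta+\frac32\eta^2\Big)\le\frac{\eta Lc_i}2\le gc_i.\qquad∎$$

### B. Full Proof of Theorem 3 and Corollary 1

Let $\pi=\sum_je^{-\lambda_j}$. Then $\pi\le\xi/(3(e-1))$, so $5\pi<\xi$.

**Step 1: The selected levels.** Except with probability $\pi$, the Laplace noise at every level $j$ has absolute value at most $\rho_j$. Note that $|B_r|\le c_j$ is equivalent to $a_j\ge r$. On this event, therefore,

$$j\in J\ \Longrightarrow\ |B_{r_j}|\le c_j,\qquad\quad |B_{r_j+2\rho_j}|\le c_j\ \Longrightarrow\ j\in J.\tag{8}$$

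Fix such a $J$. The random rows are independent of it.

**Step 2: The random rows.** Let $j\in J$ be non-isolated, with predecessor $i$ in $J$. The matrix $H_i$ has $gc_i$ random rows. A fixed nonempty sum of its columns vanishes on these rows with probability $2^{-gc_i}$. By (8) and (6), the columns of $H_i$ indexed by $B_{r_j}$ are linearly independent except with probability $2^{c_j-gc_i}\le e^{-\lambda_j}$.

Thus, except with probability $\pi$, this independence holds for every non-isolated $j\in J$. Fix such a matrix, and apply Lemma 3.

If $v_t<r_j$, then $b_t$ is a nonempty sum of columns indexed by $B_{r_j}$. By independence, it is nonzero on the first $m_i$ rows. So, for non-isolated $j$ with predecessor $i$,

$$v_t<r_j\ \Longrightarrow\ t\le m_i.\tag{9}$$

**Step 3: The sampled syndrome.** Identify $\sigma$ with its coordinates $\zeta$ from Lemma 3, and put $Z=\sum_\zeta e^{-s(\zeta)}$. For $j\in J$, let $E_j$ be the set of $\zeta$ for which $j$ is the largest level in $J$ with $d_j(\zeta)>\rho_j$.

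For $\zeta\in E_j$, call $(\zeta_t)_{t\le m_j}$ its *prefix*, and let $\zeta^\circ$ be $\zeta$ with the prefix set to zero. By Property 3 of Lemma 3, the levels $h\in J$ satisfy

$$d_h(\zeta^\circ)=0\ \text{ for }h\le j,\qquad d_h(\zeta^\circ)\le d_h(\zeta)\le\rho_h\ \text{ for }h>j.$$

The first term of (2) therefore vanishes at $\zeta^\circ$, and

$$s(\zeta)-s(\zeta^\circ)\ge\theta\max_{h\in J}\big(d_h(\zeta)-\rho_h\big)_+ +\theta_jd_j(\zeta).\tag{10}$$

A vector $\zeta$ is determined by its prefix and $\zeta^\circ$, and the weights of all possible $\zeta^\circ$ sum to at most $Z$. Consequently, if a subset of $E_j$ uses at most $M$ prefixes, and the left side of (10) is at least $G$ on it, then this subset has probability at most $Me^{-G}$. We split $E_j$ into two such subsets.

*Case 1: $d_j(\zeta)\ge r_j$.* There are at most $2^{m_j}$ prefixes, and (10) is at least $\theta(r_j-\rho_j)$. By (4), this case has probability at most $e^{-\lambda_j}$.

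*Case 2: $\rho_j<d_j(\zeta)<r_j$.* The prefix is supported on coordinates with $v_t<r_j$. By Property 2 of Lemma 3 and (8), there are at most $2^{c_j}$ such prefixes. We bound (10) as follows.

- If $j$ is isolated, then (10) is at least $\theta_j\rho_j=c_j+\lambda_j$.
- Otherwise, let $i$ be the predecessor of $j$ in $J$. By (9), the prefix is supported on $t\le m_i$. Hence $d_i(\zeta)=d_j(\zeta)>\rho_j$, and (10) is at least $\theta(\rho_j-\rho_i)$. Since $\rho_i\le\rho_{j-1}$, this is at least $c_j+\lambda_j$ by (5).

Case 2 thus has probability at most $2^{c_j}e^{-c_j-\lambda_j}\le e^{-\lambda_j}$.

Summing over $j$, Step 3 fails with probability at most $2\pi$. Altogether, except with probability $4\pi$, statement (8) holds and every $j\in J$ has a *witness* $w_j$ with

$$H_jw_j=\sigma^{(j)},\qquad D(w_j)\le\rho_j.\tag{11}$$

This event does not depend on any prior or budget.

**Step 4: Part (a).** Let $j=j(c)$. If $j>1$, then $c\ge c_{j-1}+1$, so $c_j<(1+\eta)c_{j-1}+1\le(1+\eta)c$. If $j=1$, then $c_j<1+\Lambda/(\eta^3L)$. In both cases, $c_j\le(1+\eta)c+\Lambda/(\eta^3L)$. By (7),

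$$\rho_j<r_j+2\rho_j=\frac{(1+4\eta)Lc_j}\theta\le\gamma(c).\tag{12}$$

Let $p$ be $(c,\gamma(c))$-close. Then $|B_{\gamma(c)}|\le c\le c_j$, so $j\in J$ by (8) and (12). By (11) and (12), the witness $w_j$ is $\gamma(c)$-correct. It can differ from $p$ only on $B_{\gamma(c)}\cup\{i:p_i\ne x_i\}$, which has at most $c_j$ elements. Syndrome decoding therefore gives $\hat w_j=w_j$. This proves part (a).

**Step 5: Part (b).** Fix $p$ and a set $J$ satisfying (8), and consider the randomness of the matrix again. For $j\in J$, at most $2^{c_j}$ vectors $w$ agree with $x$ outside $B_{r_j}$. For each of them, let $\hat w(w)$ be the result of decoding $\mathrm{Syn}_{c_j}(w)$ with the prior $p$, if decoding succeeds. This result does not depend on the random rows. If $\hat w(w)\ne w$, then $H_j\hat w(w)=H_jw$ has probability at most $2^{-gc_j}$.

By a union bound and (6) with $i=j$, no such collision occurs at any level of $J$, except with probability $\pi$. The total failure probability is now at most $5\pi<\xi$.

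Each witness $w_j$ is among the vectors just considered, because $\rho_j<r_j$. So any candidate $\hat w_j$ that passes the test in step 3 of Algorithm 2 equals $w_j$. If $p$ is $(c,\gamma(c))$-close, level $j(c)$ passes by Step 4. The decoder then returns $w_j$ for some $j\le j(c)$, and $D(w_j)\le\rho_j\le\rho_{j(c)}<\gamma(c)$. This proves part (b). ∎

**Proof of Corollary 1.** With probability at least $1-2\xi$, both releases satisfy (8) and (11). Suppose that the hypothesis of the corollary holds for $c$, and let $j=j(c)$. As in Step 4, both releases contain level $j$, with $\gamma(c)$-correct witnesses $w_j$ and $w_j'$.

The vector $w_j\oplus w_j'$ equals $x\oplus x'$ outside the two borderline sets, and so has weight at most $c$. Its syndrome is the sum of the BCH bits of the two releases at level $j$. Syndrome decoding recovers it. ∎
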